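# Complexity and Approximation of Maximum Likelihood Estimation for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a mixture of $K$ Gaussians by maximum likelihood is the standard probabilistic form of soft clustering. In their work on fuzzy $K$-means, Blömer, Brauer and Bujna asked whether soft clusters can be replaced by hard ones in other problems too, and whether this leads to a constant factor approximation for Gaussian mixtures. We answer these questions for arbitrary point sets in $\mathbb{Q}^D$, under the usual lower bound on the variances. For spherical Gaussians with unknown weights and unknown, unequal variances, we approximate the negative log-likelihood within an absolute constant. For arbitrary covariance matrices, we achieve the ratio $O(\min\{K,D\})$. Both algorithms are deterministic, use at most $K$ components, and run in polynomial time when $K$ and $D$ are part of the input. The spherical problem is APX-hard. Under the Small Set Expansion Hypothesis, the general problem is NP-hard to approximate within $K/2-\epsilon$, so the linear dependence on $K$ is optimal.

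## 1 Introduction

A hard clustering puts every point into one group, whereas a soft clustering spreads it over several. Worst-case approximation of hard clusterings is well understood. Blömer, Brauer and Bujna [4] began a similar study of a soft problem, fuzzy $K$-means. Their main tool is a theorem stating that fuzzy clusters can be imitated by hard clusters. They proposed to carry it over to other soft problems, aiming at a constant factor approximation for maximum likelihood estimation of Gaussian mixtures. This paper determines how far that aim can be met.

### 1.1 Gaussian Mixture Models

#### Maximum Likelihood Estimation (MLE) Problem

For a positive definite matrix $\Sigma$, write $\|v\|_\Sigma^2=v^T\Sigma^{-1}v$. A mixture $\theta=\{(w_k,\mu_k,\Sigma_k)\}_{k\in[K]}$ consists of nonnegative weights summing to $1$, means, and covariance matrices. The loss of a point $x$ in component $k$ is
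$$\ell_k(x)=\tfrac12\ln\det\Sigma_k+\tfrac12\|x-\mu_k\|^2_{\Sigma_k}.$$
The likelihood is unbounded if a component may collapse onto a point. One therefore bounds the variances from below, and we take this bound as the unit of length.

**Problem 1 ($K$-MLE).** Given a multiset $X\subset\mathbb{Q}^D$ of $N$ points and $K\le N$, find a mixture $\theta$ with all $\Sigma_k\succeq I$ that minimizes
$$L(\theta)=\sum_{x\in X}-\ln\sum_{k=1}^K w_k e^{-\ell_k(x)} .$$
We denote the infimum by $\mathrm{OPT}_K$. In the *spherical* problem every $\Sigma_k$ is a multiple of $I$, and the infimum is $\mathrm{OPT}^{\mathrm{sph}}_K$.

The cost $L$ is nonnegative. Under the constraint $\Sigma_k\succeq\sigma^2I$, the negative log-likelihood equals $\frac{ND}{2}\ln(2\pi\sigma^2)$ plus the cost $L$ on the data scaled by $1/\sigma$. So a ratio for $L$ also holds for the negative log-likelihood whenever $\sigma^2\ge 1/(2\pi)$. This is the range in which multiplicative guarantees are considered in [5, 8, 16].

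#### Expectation-Maximization (EM) Algorithm

In practice, mixtures are fitted with the EM algorithm [7]. It alternates between computing memberships, which are proportional to $w_ke^{-\ell_k(x)}$, and refitting the components. It has no approximation guarantee. Already for three spherical components, local optima can be arbitrarily worse than the global one [13].

### 1.2 Related Work

Tosh and Dasgupta [21] proved NP-hardness and inapproximability results for the likelihood of spherical mixtures. Optimal parameters can be transcendental [1].

The closest algorithms concern the complete-data likelihood, in which each point is assigned to one component. Arora and Kannan [2] reduce the case of spherical Gaussians of equal radius to $K$-means, and obtain a constant additive error per coordinate. Blömer, Brauer and Bujna [5] give $(1+\epsilon)$-approximations for spherical Gaussians with unequal variances. They restrict the instances and the solutions, and their runtime is exponential in $K$.

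For the mixture likelihood itself, there are coresets for covariances with bounded spectrum [16], and for arbitrary covariances when $K$ and $D$ are fixed [8]. These shrink the input but leave the optimization problem to be solved. Work on learning mixtures, such as [18], assumes that the data are drawn from a mixture. We know of no earlier polynomial-time algorithm for Problem 1, or its spherical version, with a ratio depending only on $K$ when $K$ and $D$ are part of the input.

Several of our tools are known. We use the primal-dual and Lagrangian method of Jain and Vazirani [12], with pruning by decreasing radius as in Charikar and Panigrahy [6]. Encoding a sample by its index in rejection sampling comes from communication complexity [11]; see also [14]. We also use submodular minimization [9, 15] and dynamic programming on trees, as in [20]. Our lower bound starts from a result of Manurangsi [17]. Hardt and Moitra [10] earlier connected small set expansion to finding low-dimensional subsets of a point set.

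### 1.3 Overview

Section 2 states the results, and Section 3 presents the main tools. Section 4 describes the algorithms and derives their guarantees from a few lemmas. Section 5 lists open problems. All remaining proofs are in Section 6.

## 2 Our Contribution

Throughout, $O(\cdot)$ hides absolute constants, which we have not optimized. Polynomial time refers to the bit length of the input. We assume that $X$ contains two distinct points.

### 2.1 Complexity

The Small Set Expansion Hypothesis (SSEH) [19] states that for every $\eta>0$ there is a $\delta>0$ for which the following is NP-hard. Given a regular weighted graph, distinguish whether some set containing a $\delta$-fraction of the vertices has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

**Theorem 1.** *Fix integers $K'\ge K\ge3$ and $\epsilon>0$. Assuming SSEH, it is NP-hard to distinguish, given $X$ and $\beta>0$, between $\mathrm{OPT}_K\le\beta$ and $\mathrm{OPT}_{K'}>(K/2-\epsilon)\beta$.*

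Thus even a constant number of additional components does not help. For spherical mixtures, a constant loss is inherited from $K$-means.

**Observation 1.** *There is an $\epsilon_0>0$ such that approximating $\mathrm{OPT}^{\mathrm{sph}}_K$ within $1+\epsilon_0$ is NP-hard when $K$ and $D$ are part of the input.*

### 2.2 Approximation Algorithms

We match both lower bounds up to constant factors. We assume nothing about separation, weights, condition numbers, or the origin of the data.

#### An $O(K)$-Approximation for Arbitrary Covariances

**Theorem 2.** *There is a deterministic polynomial-time algorithm that, given $X$ and $K$, computes a mixture $\theta$ with at most $K$ components and all $\Sigma_k\succeq I$ such that*
$$L(\theta)\le O(\min\{K,D\})\cdot\mathrm{OPT}_K .$$

In particular, the ratio is constant if either $K$ or $D$ is fixed. The degree of the polynomial depends on neither.

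#### A Constant Factor Approximation for Spherical Gaussians

**Theorem 3.** *There is a deterministic polynomial-time algorithm that, given $X$ and $K$, computes a spherical mixture $\theta$ with at most $K$ components and all $\Sigma_k\succeq I$ such that*
$$L(\theta)\le O(1)\cdot\mathrm{OPT}^{\mathrm{sph}}_K .$$

## 3 Our Main Techniques

### 3.1 Relating Mixtures to Hard Clusters

We describe a cluster by one integer, its level, which controls both its weight and its volume. Let $o(0)=0$, and let $o(t)=N2^{-t}$ for $t\ge1$.

**Definition 1 (Graded Clustering).** A *graded clustering* is a partition of $X$ into at most $K$ nonempty clusters $C_k$. Each cluster has a center $\mu_k\in X$, an integer *level* $t_k\ge0$, and a matrix $\Sigma_k\succeq I$ with $\det\Sigma_k\le2^{t_k}$. At most one cluster, the *base cluster*, has level $0$. The cost is
$$\sum_k o(t_k)+\sum_{x\in X}\gamma_x,\qquad\text{where }\gamma_x=t_k+\|x-\mu_k\|^2_{\Sigma_k}\text{ for }x\in C_k .$$

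Note that $\Sigma_k\preceq2^{t_k}I$. Going from hard clusters to a mixture is easy.

**Lemma 1.** *Let $\{C_k\}_k$ be a partition of $X$ with Gaussians $(\mu_k,\Sigma_k)$ and integer levels $t_k\ge 0$, at most one of which is $0$. The mixture with weights proportional to $2^{-t_k}$ satisfies*
$$L(\theta)\le\sum_k\Big(o(t_k)+\sum_{x\in C_k}\big(t_k+\ell_k(x)\big)\Big).$$

*Proof.* Let $W=\sum_k2^{-t_k}$. A point $x\in C_k$ costs at most $\ell_k(x)+t_k+\ln W$. Moreover, $N\ln W\le N(W-1)\le\sum_ko(t_k)$. ∎

The converse is our counterpart of the soft-to-hard theorem of [4]. It needs no lower bound on the weights, and its loss does not depend on $K$.

**Theorem 4 (Existence of Similar Hard Clusters).** *For every feasible mixture $\theta$ there is a graded clustering of cost $O(L(\theta))$ whose matrices belong to $\{I,\Sigma_1,\dots,\Sigma_K\}$.*

*Idea of the proof in Section 6.2.* As in [4], points choose a cluster at random according to their memberships. We couple these choices through one shared sequence of proposed components. A point of high likelihood accepts an early proposal, and early proposals can be given large weights.

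Let $J\ge1$ be the least integer with $\|x-y\|^2\le2^J$ for all $x,y\in X$. Put
$$T=N(DJ+2),\qquad\Gamma_{\min}=\min\Big\{1,\ \min_{x\ne y}\|x-y\|^2\Big\}.$$

**Corollary 1.** *Every graded clustering costs at least $\Gamma_{\min}$. There is one of cost $O(\mathrm{OPT}_K)$ whose cost and levels are at most $T$. The same holds with spherical matrices and $\mathrm{OPT}_K^{\mathrm{sph}}$.*

*Proof.* Either some point has positive level, or all points lie in the base cluster. This gives the lower bound. By Theorem 4, the optimum is therefore positive, and we can apply that theorem to a mixture of at most twice the optimal cost. If the result costs more than $T$, replace it by a single cluster with matrix $2^JI$ and level $DJ$. No level exceeds the total cost. ∎

### 3.2 Facility Location with a One-Sided Triangle Inequality

Fix $x_0\in X$ and rationals $1=s_0\le s_1\le\dots\le s_T$. The *facilities* are the pairs in $X\times[T]$, together with $(x_0,0)$. For a facility $f=(\mu,t)$ and a set $S$ of facilities, let
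$$o(f)=o(t),\qquad c(x,f)=t+\frac{\|x-\mu\|^2}{s_t},\qquad\operatorname{cost}(S)=\sum_{f\in S}o(f)+\sum_{x\in X}\min_{f\in S}c(x,f).$$
Order the facilities linearly by level, breaking ties arbitrarily. Since $(a+b+c)^2\le3(a^2+b^2+c^2)$, all $x,y\in X$ satisfy
$$c(x,g)\le3\big(c(x,f)+c(y,f)+c(y,g)\big)\qquad\text{if }f\preceq g.\tag{1}$$
No such inequality holds for $f\succ g$, because a narrow Gaussian cannot stand in for a wide one. We show that one direction suffices.

**Proposition 1.** *In polynomial time one can compute a set of at most $K$ facilities whose cost is at most $252$ times the minimum over all such sets.*

### 3.3 Structure of Log-Determinants

We use the following standard facts.

**Lemma 2.** *Let $u_1,\dots,u_n\in\mathbb{R}^D$, $m>0$, and $\Sigma_0=I+\frac1m\sum_iu_iu_i^T$.*

1. *The function $C\mapsto\ln\det(I+\frac1m\sum_{i\in C}u_iu_i^T)$ is monotone and submodular. For $G,H\succeq0$ we have $\det(I+G+H)\le\det(I+G)\det(I+H)$.*
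2. *For every $\Sigma\succeq I$ we have $m\ln\det\Sigma_0\le m\ln\det\Sigma+\sum_i\|u_i\|_\Sigma^2$.*
3. *We have $\sum_i\|u_i\|^2_{\Sigma_0}\le m\ln\det\Sigma_0$.*
4. *If $\Sigma\succ0$, $s>0$ and $\Sigma'\succeq\Sigma+s\sum_iu_iu_i^T$, then $\|v+\sum_i\xi_iu_i\|^2_{\Sigma'}\le\|v\|_\Sigma^2+\frac1s\sum_i\xi_i^2$ for all $v\in\mathbb{R}^D$ and $\xi_i\in\mathbb{R}$.*

## 4 Proof Sketches

### 4.1 Spherical Gaussians (Proof of Theorem 3)

Set $s_t=(1+1/D)^t$. Apply Proposition 1 for every $x_0\in X$, and keep the cheapest set $S$.

Since $s_t^D\ge2^t$, a spherical matrix of determinant at most $2^t$ is at most $s_tI$. The clustering of Corollary 1 therefore gives a facility set of cost $O(\mathrm{OPT}^{\mathrm{sph}}_K)$ for some $x_0$. Hence $\operatorname{cost}(S)=O(\mathrm{OPT}^{\mathrm{sph}}_K)$.

Replace each $(\mu,t)\in S$ by the Gaussian $(\mu,s_tI)$. As $\ln\det(s_tI)\le t$, Lemma 1 yields a mixture of cost at most $\frac32\operatorname{cost}(S)$. ∎

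### 4.2 Arbitrary Covariances (Theorem 2)

We allow a cluster of level $t$ a log-determinant of $O(Kt)$. This is enough to contain the shapes of all optimal clusters of level at most $t$ at once. Submodular minimization finds such a shape, but it controls only how many points are left out, and not which ones. A point that is wrongly left out may be far from every suitable component, and we cannot afford a new component for it.

We therefore compute the shapes separately in each node of a hierarchy, arranged so that only the number of points leaving a node matters. A dynamic program decides which nodes to use.

The algorithm tries every *guess* $(x_0,\chi,V)$. Here $x_0\in X$ is the center of the base cluster, $\chi\in\{0,1\}$ says whether there is one, and $V\in[\Gamma_{\min},4T]$ is a power of two that estimates the cost.

**Step 1: Anchors.** Apply Proposition 1 with $s_t=2^t$. The *anchors* are $x_0$ and the centers of the resulting facilities, so there are at most $K+1$ of them. Let $z(x)$ be an anchor nearest to $x$, and let $v_x=x-z(x)$. For $t\in[T]$ and $C\subseteq X$, define
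$$m_t=\frac{V}{Kt},\qquad h_t(C)=m_t\ln\det\Big(I+\frac1{m_t}\sum_{x\in C}v_xv_x^T\Big).$$

**Lemma 3 (Reference Clustering).** *For some guess with $V=O(\mathrm{OPT}_K)$, there is a graded clustering with cost at most $V$, levels at most $T$, and the following properties.*

1. *It has a base cluster exactly if $\chi=1$, and then the center of that cluster is $x_0$.*
2. *If $x\in C_k$ and $t_k\ge1$, then $\|z(x)-z(\mu_k)\|^2\le8\cdot2^{t_k}\gamma_x$.*
3. *For each $t\in[T]$, the union $X^*_t$ of the clusters of level at most $t$ satisfies $h_t(X_t^*)\le12V$.*

**Step 2: Hierarchy.** Compute a minimum spanning tree (MST) of the anchors. The *nodes* of height $0$ are the single anchors. For $j\in[T]$, the nodes of height $j$ are the connected components formed by the MST edges of squared length at most $2^j$. Equal sets at different heights count as different nodes. Inclusion between consecutive heights makes the nodes a tree whose root has height $T$. For a node $P$, let $X_P=\{x\in X: z(x)\in P\}$.

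**Step 3: Admissible sets.** For each node $P$ and each $t\in[T]$, compute a set as in the next lemma.

**Lemma 4.** *In polynomial time one can find $Y_{P,t}\subseteq X_P$ with $h_t(Y_{P,t})\le27V$ such that $|X_P\setminus Y_{P,t}|\le2|X_P\setminus C|$ for every $C\subseteq X$ with $h_t(C)\le12V$.*

For a leaf $P$ we also define $Y_{P,0}$. If $\chi=0$, it is empty. If $\chi=1$, it is a largest subset of $X_P$ whose squared distances to $x_0$ sum to at most $V$; sorting finds such a set. In all cases, put $b(P,t)=|X_P\setminus Y_{P,t}|$.

**Step 4: Plan.** Compute a cheapest feasible plan, defined as follows.

**Definition 2 (Plan).** A *plan* gives some nodes a label in $[T]$ that does not exceed their height. The other nodes are *idle*. A labeled node is a *source* if its label equals its height. Every other labeled node must have a child with the same label. A *territory* is a maximal connected set of nodes with equal label, and its highest node is its *head*.

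Let $\operatorname{in}(P)$ be the sum of $\operatorname{out}(Q)$ over the children $Q$ of $P$, where
$$\operatorname{out}(P)=\begin{cases}b(P,0)&\text{if $P$ is a leaf,}\\ \operatorname{in}(P)&\text{if $P$ is idle and not a leaf,}\\ b(P,t)&\text{if $P$ is a head with label $t$,}\\ 0&\text{otherwise.}\end{cases}$$
The plan is *feasible* if it has at most $K-\chi$ sources and $\operatorname{out}(\text{root})=0$. Its *cost* is the sum of $o(t)$ over the sources and of $\operatorname{in}(P)\,(t+2^{j-t})$ over all labeled nodes $P$. Here $t$ is the label and $j$ the height of the node.

**Lemma 5.** *A cheapest feasible plan, if there is one, can be computed in polynomial time.*

**Lemma 6.** *For the guess of Lemma 3, there is a feasible plan of cost at most $136V$.*

**Lemma 7.** *For any guess, a feasible plan of cost $\Phi$ can be turned in polynomial time into a feasible mixture with at most $K$ components and cost at most $16K\Phi+15KV$.*

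*Proof of Theorem 2.* There are polynomially many guesses. Among those with a feasible plan of cost at most $136V$, take one with the smallest $V$. By Lemmas 3 and 6, $V=O(\mathrm{OPT}_K)$. Lemma 7 then gives a mixture of cost $O(K)\cdot\mathrm{OPT}_K$.

If $D<K$, use Theorem 3 instead. Replacing $\Sigma_k$ by its largest eigenvalue times $I$ multiplies each $\ell_k(x)$ by at most $D$. By Jensen's inequality, $\sum_kw_ke^{-D\ell_k(x)}\ge(\sum_kw_ke^{-\ell_k(x)})^D$. Hence $\mathrm{OPT}^{\mathrm{sph}}_K\le D\cdot\mathrm{OPT}_K$. ∎

## 5 Future Work & Open Problems

Theorem 1 is conditional on SSEH, and we have not determined the best ratio as a function of $D$ alone. Its proof also applies to diagonal covariances. Our algorithm outputs non-diagonal matrices, so a matching algorithm within the diagonal class remains to be found. Finally, our constants and runtimes are large. It would be useful to obtain similar guarantees from a fast initialization of EM.

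## 6 Full Proofs

### 6.1 Preliminaries (Proof of Lemma 2)

1. Adding $uu^T$ to $\Sigma$ increases $\ln\det\Sigma$ by $\ln(1+\|u\|_\Sigma^2)$. This increment is nonnegative and does not grow when $\Sigma$ grows. Both claims follow, the second by writing $H$ as a sum of rank-one matrices.

2. Put $G=\frac1m\sum_iu_iu_i^T$. Then $\ln\det\Sigma_0\le\ln\det(\Sigma+G)\le\ln\det\Sigma+\operatorname{tr}(\Sigma^{-1}G)$.

3. The left side equals $m\operatorname{tr}(I-\Sigma_0^{-1})$. Apply $1-1/\lambda\le\ln\lambda$ to each eigenvalue of $\Sigma_0$.

4. We have $\|u\|^2_{\Sigma'}=\max_y\,(2\langle y,u\rangle-y^T\Sigma'y)$. For $u=v+\sum_i\xi_iu_i$, the maximized expression is at most
$$\big(2\langle y,v\rangle-y^T\Sigma y\big)+\sum_i\big(2\xi_i\langle y,u_i\rangle-s\langle y,u_i\rangle^2\big)\le\|v\|_\Sigma^2+\frac1s\sum_i\xi_i^2.\qquad∎$$

### 6.2 Coupled Sampling (Proof of Theorem 4)

Let $p(x)=\sum_kw_ke^{-\ell_k(x)}\in(0,1]$, $L_x=-\ln p(x)$, and $L=\sum_xL_x$. Let $x_0\in X$ maximize $p$, and put $\delta=1-p(x_0)$. Every $x\in X$ satisfies $\delta\le1-p(x)\le L_x$. Call $x$ *near* if $p(x)\ge4\delta$, and *far* otherwise.

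**Near points.** Suppose that $\ell_k(x_0)\le\ln2$. Then $\det\Sigma_k\le4$, so $\Sigma_k\preceq4I$, and all $x$ satisfy
$$\|x-x_0\|^2\le4\|x-x_0\|_{\Sigma_k}^2\le16\big(\ell_k(x)+\ell_k(x_0)\big).\tag{2}$$
Let $\psi_k=\max\{0,2e^{-\ell_k(x_0)}-1\}$. Then $\psi_k\le e^{-\ell_k(x_0)}$ and $\sum_kw_k(1-\psi_k)\le2\delta$. For a near point $x$ and $p=p(x)$, we get
$$\sum_kw_ke^{-\ell_k(x)}\psi_k\ge p-2\delta\ge\max\{p/2,\ 3p-2\}\ge p^5 .$$
In the last step, $p/2\ge p^5$ for $p\le4/5$, and the concave function $3p-2-p^5$ is nonnegative at $4/5$ and at $1$.

So some $k$ has $e^{-\ell_k(x)}\psi_k\ge p^5$. For this $k$ we have $\ell_k(x_0)\le\ln2$ and $\ell_k(x)+\ell_k(x_0)\le5L_x$. By (2),
$$\|x-x_0\|^2\le80L_x\qquad\text{for every near point }x.\tag{3}$$

**Far points.** A far point has $p(x)<4\delta\le4(1-p(x))$. Hence
$$L_x>\ln(5/4)\qquad\text{and}\qquad\ln(1/\delta)<L_x+\ln4.\tag{4}$$
Draw components $k_1,k_2,\dots$ independently according to the weights. Each far point $x$ accepts proposal $i$ independently with probability $e^{-\ell_{k_i}(x)}$. Let $i(x)$ be the first accepted index, and let $k(x)=k_{i(x)}$.

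The index $i(x)$ is geometric with mean $1/p(x)$. Moreover, $\Pr[k(x)=k]=w_ke^{-\ell_k(x)}/p(x)$, so $e^{\ell_{k(x)}(x)}$ also has mean $1/p(x)$. By Jensen's inequality, both $\ln i(x)$ and $\ell_{k(x)}(x)$ have expectation at most $L_x$. Fix an outcome with
$$\sum_{x\text{ far}}\big(\ln i(x)+\ell_{k(x)}(x)\big)\le2L.\tag{5}$$

**The clustering.** Let $C_k$ be the set of far points with $k(x)=k$. If there is a near point, fix $k_0$ with $\ell_{k_0}(x_0)\le\ln2$. The near points together with $C_{k_0}$ then form the base cluster, with center $x_0$ and matrix $I$. By (2)–(5), it costs $O(L)$. In either case there are at most $K$ clusters.

Every other nonempty $C_k$ keeps the matrix $\Sigma_k$. As its center we take a point of $C_k$ closest to $\mu_k$ in the norm $\|\cdot\|_{\Sigma_k}$. This multiplies squared distances by at most $4$. Let $i_k=\min_{x\in C_k}i(x)$ and
$$t_k=1+\big\lfloor\log_2\big(i_k^2\det\Sigma_k/\delta\big)\big\rfloor .$$
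Then $t_k\ge1$ and $\det\Sigma_k\le2^{t_k}$. By (4), $t_k=O(\ln i(x)+\ell_k(x)+L_x)$ for all $x\in C_k$. So (5) bounds the sum of the $\gamma_x$ over these clusters by $O(L)$. Finally, the indices $i_k$ are distinct, which gives
$$\sum_ko(t_k)\le N\delta\sum_{i\ge1}i^{-2}\le2L.\qquad∎$$

### 6.3 Facility Location (Proof of Proposition 1)

Let $\mathrm{opt}$ be the minimum cost of at most $K$ facilities. As in Corollary 1, $\mathrm{opt}\ge\Gamma_{\min}$.

**Claim 1.** *For each rational $\lambda\ge0$, one can compute in polynomial time a set $S_\lambda$ with*
$$\operatorname{cost}(S_\lambda)\le9\,\mathrm{opt}+9\lambda(K-|S_\lambda|).$$

*Proof.* We run the dual ascent of [12]. All variables $\alpha_x$ start at $0$ and grow at unit speed. Point $x$ contributes $\max\{0,\alpha_x-c(x,f)\}$ to facility $f$. A facility becomes *tight* when its contributions total $o(f)+\lambda$. The variable $\alpha_x$ stops as soon as $\alpha_x\ge c(x,f)$ for some tight $f$, called the *witness* of $x$. No facility receives more than $o(f)+\lambda$. Summing over the facilities of an optimal set gives $\sum_x\alpha_x\le\mathrm{opt}+\lambda K$.

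Scan the tight facilities from highest to lowest. Select a facility unless it shares a positive contributor with one already selected. Let $S_\lambda$ be the selected set, and let $\beta_x$ be the contribution of $x$ to it. Then $\sum_x\beta_x=\sum_{f\in S_\lambda}(o(f)+\lambda)$.

If $\beta_x>0$, then $x$ is served at cost at most $\alpha_x-\beta_x$. Otherwise, let $f$ be its witness. If $f$ is selected, then $x$ pays at most $\alpha_x$. If not, some $y$ contributes positively both to $f$ and to a selected $g\succ f$. The time at which $f$ became tight is at least $\alpha_y$ and at most $\alpha_x$. By (1), $c(x,g)\le3(\alpha_x+2\alpha_y)\le9\alpha_x$.

So every point pays at most $9(\alpha_x-\beta_x)$. Summing proves the claim. ∎

If $|S_0|\le K$, we return $S_0$. For $\lambda>\operatorname{cost}(\{(x_0,0)\})$, Claim 1 forces $|S_\lambda|\le K$. Otherwise, bisection therefore finds two values of $\lambda$ that differ by at most $\Gamma_{\min}/K$ and whose sets $A,B$ satisfy $|A|\le K<|B|$.

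Let $\Delta=|B|-|A|$ and $a=(|B|-K)/\Delta$. Then $a(K-|A|)=(1-a)(|B|-K)\le K$, and Claim 1 gives
$$a\operatorname{cost}(A)+(1-a)\operatorname{cost}(B)\le9\,\mathrm{opt}+9\Gamma_{\min}\le18\,\mathrm{opt}.\tag{6}$$
If $a\ge1/2$, we return $A$. So assume $a<1/2$. Make $A$ and $B$ disjoint by copying common facilities, and extend the order to the copies.

**A forest.** Let $A(x)$ and $B(x)$ be cheapest facilities for $x$ in $A$ and in $B$, and let $d_x=c(x,A(x))+c(x,B(x))$. Of these two facilities, call the lower one $\mathrm{lo}(x)$ and the higher one $\mathrm{hi}(x)$.

For each facility $f$ of the form $\mathrm{lo}(y)$, choose such a $y$ with smallest $d_y$, and make $\mathrm{hi}(y)$ the parent of $f$. Parents are higher in the order, so this is a forest. Each of its edges joins $A$ and $B$.

A point $x$ pays at most $d_x$ at $\mathrm{lo}(x)$. By (1), it pays at most $6d_x$ at the parent of $\mathrm{lo}(x)$. Thus every vertex cover of the forest serves each $x$ at cost at most $6d_x$.

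**Pieces.** Process the forest from the leaves upward. A vertex of $B$ is *free* if each of its children has a partner. At a vertex $f\in A$, group the free children into pairs. If one is left over, it is the *partner* of $f$.

For a free vertex $g$, let $U(g)$ consist of $g$, its children, and the sets $U(g')$ for the partners $g'$ of these children. By induction, $U(g)$ has one more vertex in $B$ than in $A$. It contains all neighbors of its $B$-vertices, except for the parent of $g$.

A *piece* is either $U(g)$ for a free root $g$, or $U(g)\cup U(g')\cup\{f\}$ for a pair $g,g'$ with parent $f$. Each piece has one more vertex in $B$ than in $A$, and it contains all neighbors of its $B$-vertices. The sets $U(g)$ that make up the pieces are pairwise disjoint, since in each of them $g$ is the only $B$-vertex that is not a partner.

Let $n_1$ be the number of free vertices and $n_2$ the number of partners. Every vertex of $B$ that is not free has a child without a partner, so $|B|-n_1\le|A|-n_2$. Hence $n_1-n_2\ge\Delta$ free vertices are roots or are paired. There are therefore at least $\Delta/2$ pieces.

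**Switching.** Define the weight of a piece $U$ as
$$\sum_{f\in U\cap A}o(f)+6\sum_{x:\,B(x)\in U}d_x .$$
For a pair $g,g'$ with parent $f$, at least one of $g,g'$ has positive level, so $o(f)\le o(g)+o(g')$. The total weight of all pieces is thus at most $6(\operatorname{cost}(A)+\operatorname{cost}(B))$.

Take the $a\Delta=|B|-K$ lightest pieces. Remove their $B$-vertices from $B$ and add their $A$-vertices. The result is a vertex cover with at most $K$ facilities. Its cost is at most
$$\operatorname{cost}(B)+12a\big(\operatorname{cost}(A)+\operatorname{cost}(B)\big)\le14\big(a\operatorname{cost}(A)+(1-a)\operatorname{cost}(B)\big).$$
By (6), this is at most $252\,\mathrm{opt}$. ∎

### 6.4 Anchors and Admissible Sets (Proofs of Lemmas 3 and 4)

*Proof of Lemma 3.* Start from the clustering of Corollary 1, and let $\Gamma$ be its cost. Choose $\chi$ and $x_0$ according to its base cluster, with $x_0$ arbitrary if there is none. Since $\Sigma_k\preceq2^{t_k}I$, the facility set of Step 1 costs at most $252\Gamma$. For $r,t\ge0$ we have
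$$\ln(1+r)\le\ln(2^t+r)\le t+r2^{-t}.\tag{7}$$
Therefore $\sum_x\ln(1+\|v_x\|^2)\le252\Gamma$.

Consider a cluster of positive level, and let $\rho_k=\|\mu_k-z(\mu_k)\|^2$. For each $x\in C_k$,
$$1+\rho_k\le1+\|\mu_k-z(x)\|^2\le2\big(1+\|x-\mu_k\|^2\big)\big(1+\|v_x\|^2\big).$$
By (7) and $\gamma_x\ge1$, this gives $\ln(1+\rho_k)\le2\gamma_x+\ln(1+\|v_x\|^2)$.

Where necessary, raise $t_k$ to the least integer with $\rho_k\le2^{t_k}$. A raised level is at most $J$, and $o(t_k)$ only decreases. The new cost $\Gamma'$ is therefore $O(\Gamma)$, and it lies in $[\Gamma_{\min},2T]$. Let $V$ be the power of two in $[\Gamma',2\Gamma')$. From now on, $t_k$ and $\gamma_x$ refer to the new clustering.

Let $x\in C_k$ with $t_k\ge1$. Then $\|v_x\|\le\|x-z(\mu_k)\|\le\|x-\mu_k\|+\sqrt{\rho_k}$. So both $z(\mu_k)$ and $\mu_k$ lie within distance $2\|x-\mu_k\|+2\sqrt{\rho_k}$ of $z(x)$. It follows that
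$$\max\big\{\|z(x)-z(\mu_k)\|^2,\ \|z(x)-\mu_k\|^2\big\}\le8\big(\|x-\mu_k\|^2+\rho_k\big)\le8\cdot2^{t_k}\gamma_x.\tag{8}$$
This proves Property 2.

For Property 3, let $\Pi$ be the orthogonal projection onto the span of all differences among the anchors and the centers $\mu_k$. Its rank is at most $2K$. Put
$$\Sigma=I+\sum_{k:\,t_k\le t}(\Sigma_k-I)+2^t\Pi .$$
By Lemma 2(1), $\ln\det\Sigma\le Kt\ln2+2K\ln(1+2^t)\le3Kt$.

For $x\in C_k$ with $1\le t_k\le t$, write $v_x=(x-\mu_k)+(\mu_k-z(x))$. Apply Lemma 2(4) with an orthonormal basis of the range of $\Pi$. Together with (8), it gives $\|v_x\|_\Sigma^2\le9\gamma_x$. In the base cluster, $\|v_x\|^2_\Sigma\le\|x-x_0\|^2=\gamma_x$, because $x_0$ is an anchor. Now Lemma 2(2) yields
$$h_t(X_t^*)\le3Kt\,m_t+9V=12V.\qquad∎$$

*Proof of Lemma 4.* For $q\in[N]$, consider the submodular function
$$F_q(Y)=h_t(Y)+\frac{13V}{q}\,|X_P\setminus Y|\qquad(Y\subseteq X_P).$$
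Its values can be computed to any given number of bits in polynomial time. We can therefore find a set $Y_q$ that minimizes it up to additive error $V$. To do so, approximately minimize the convex Lovász extension [15] over the unit cube with the ellipsoid method [9], and take the best level set.

The candidates are $\emptyset$, $X_P$, and the sets $Y_q$. Evaluate $h_t$ accurately enough to accept every candidate of value at most $26V$ and none of value above $27V$. Return a largest accepted candidate.

Let $h_t(C)\le12V$ and $q=|X_P\setminus C|$. If $q=0$, then $X_P$ is accepted. Otherwise $F_q(C\cap X_P)\le25V$, so $F_q(Y_q)\le26V$. Then $Y_q$ is accepted and omits at most $2q$ points. ∎

### 6.5 Plans (Proofs of Lemmas 5, 6 and 7)

*Proof of Lemma 5.* By induction, $\operatorname{in}(P)$ and $\operatorname{out}(P)$ are at most $|X_P|$. For each node $P$, we tabulate the least cost of labeling its subtree, given three data: the label of $P$ (or that $P$ is idle), the number of sources, and $\operatorname{in}(P)$.

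Once the label of $P$ is fixed, the entry chosen for a child determines the value $\operatorname{out}$ of that child. So we can add the children one at a time. We record the number of sources so far, the sum of the values $\operatorname{out}$, and whether some child carries the label of $P$. At the root we keep the feasible entries. All tables have polynomial size. ∎

*Proof of Lemma 6.* Take the clustering of Lemma 3, and write $t(x)$ for the level of the cluster of $x$. By the choice of $Y_{P,0}$, and by Lemma 4 with $C=X_t^*$,
$$b(P,t)\le2\,\big|\{x\in X_P:t(x)>t\}\big|\tag{9}$$
whenever $b(P,t)$ is defined. If no cluster has positive level, then the plan without labels is feasible and has cost $0$. Assume otherwise.

**Prices.** For each cluster of positive level, let $P_k$ be the node of height $t_k$ that contains $z(\mu_k)$. A node $P$ is *occupied* if its subtree contains some $P_k$. For an occupied node $P$ of height $j$, let $\tau(P)$ be the largest such $t_k$. Let $\pi(P)$ be $\tau(P)+2^{j-\tau(P)}$, rounded up to a power of two.

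For $x\in C_k$ with $t_k\ge1$, let $P_x$ be the lowest node at or above $P_k$ that contains $z(x)$, and let $j$ be its height. If $j>t_k$, then $z(x)$ and $z(\mu_k)$ lie in different nodes of height $j-1$. By the cycle property of the MST, their squared distance exceeds $2^{j-1}$. So Lemma 3(2) gives $2^{j-t_k}\le16\gamma_x$, which also holds if $j=t_k$. The function $t\mapsto t+2^{j-t}$ is nonincreasing on the integers $t\le j$. Hence
$$\tau(P_x)\ge t(x)\qquad\text{and}\qquad\pi(P_x)\le34\gamma_x.\tag{10}$$

**The plan.** Give an occupied node $P$ the label $\tau(P)$ if $\pi(P)<\pi(Q)$ for all ancestors $Q$ with $\tau(Q)>\tau(P)$. All other nodes are idle.

Suppose that $P$ is labeled and that a child has the same value of $\tau$. The price of that child is no larger, so it is labeled too. Such a child exists whenever the height of $P$ exceeds $\tau(P)$. So we have a plan.

Each source is one of the $P_k$, so there are at most $K-\chi$ sources. The root carries the label $\max_kt_k$, and (9) gives $\operatorname{out}(\text{root})=0$. The plan is feasible.

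**Its cost.** Let $\varphi(P)$ be the least price of an occupied node at or above $P$. This function is nondecreasing toward the root. It equals $\pi(P)$ if $P$ is labeled, and it equals the value at the parent if $P$ is idle. For a node $P$ other than the root, let $P^+$ be its lowest labeled proper ancestor. Then $\pi(P^+)=\varphi(\text{parent of }P)$.

Apart from the terms $o(t)$, the plan costs at most
$$\sum_{P\text{ leaf}}b(P,0)\,\pi(P^+)+\sum_{P\text{ head},\ P\ne\text{root}}b(P,\tau(P))\,\pi(P^+).$$
If $P$ is a head, then $\tau(P^+)>\tau(P)$. Otherwise, all nodes between $P^+$ and $P$ would carry the same label, by the observation on children above. Since prices are powers of two, the labeling rule gives
$$\pi(P^+)\ge2\pi(P).\tag{11}$$

By (9), we can pay for the term of $P$ by charging $2\pi(P^+)$ to each $x\in X_P$ whose level exceeds the label of $P$. Here a leaf counts as having label $0$.

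Fix $x$, and let $Q_0,\dots,Q_r$ be the nodes that charge it, from its leaf upward. By (10), they all lie strictly below $P_x$. Hence $\pi(Q_r^+)\le\pi(P_x)\le34\gamma_x$. By (11) and the monotonicity of $\varphi$,
$$\pi(Q_i^+)\ge2\pi(Q_i)\ge2\pi(Q_{i-1}^+)\qquad(1\le i\le r).$$
The charges grow geometrically, so $x$ is charged at most $4\cdot34\gamma_x$. The terms $o(t)$ sum to at most $\sum_ko(t_k)$. The plan thus costs at most $136V$. ∎

*Proof of Lemma 7.* **The partition.** The points in the sets $Y_{P,0}$ form the base cluster, with level $0$ and Gaussian $(x_0,I)$. Their losses sum to at most $(K+1)V/2\le KV$.

Every other point $x$ walks from its leaf toward the root. Suppose it enters, at a node $P$, a territory with label $t$ and head $H$. If $x\in Y_{H,t}$, it joins the cluster of a source of this territory at or below $P$. Such a source exists by Definition 2. If $x\notin Y_{H,t}$, it walks on past $H$.

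At most $b(H,t)$ points walk past a head $H$. By induction, at most $\operatorname{out}(P)$ points walk past an idle node $P$, and at most $\operatorname{in}(P)$ points enter a territory at a labeled node $P$. Since $\operatorname{out}(\text{root})=0$, every point joins a cluster. There are at most $K$ clusters.

**The Gaussians.** Let $C$ be the cluster of a source with label $t$. Give it level $t$, and let its mean $\mu$ be any anchor in the source. All of $C$ lies in a single set $Y_{H,t}$, so $h_t(C)\le27V$. View the at most $K$ edges $e$ of the MST as vectors, and put
$$\Sigma_0=I+\frac1{m_t}\sum_{x\in C}v_xv_x^T,\qquad\Sigma=\Sigma_0+2^t\sum_e\frac{ee^T}{\|e\|^2}.$$
The matrix $\Sigma$ is rational, and $\Sigma\succeq I$. By Lemma 2(1),
$$\ln\det\Sigma\le27Kt+K\ln(1+2^t)\le29Kt .$$

Suppose that $x\in C$ entered the territory at height $j$. Then $x-\mu$ is the sum of $v_x$ and at most $K$ distinct signed MST edges, each of squared length at most $2^j$. Lemma 2(4) gives $\|x-\mu\|_\Sigma^2\le\|v_x\|^2_{\Sigma_0}+K2^{j-t}$. So the loss $\ell(x)$ in the Gaussian $(\mu,\Sigma)$ satisfies
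$$t+\ell(x)\le16K\big(t+2^{j-t}\big)+\tfrac12\|v_x\|^2_{\Sigma_0}.$$
By Lemma 2(3), $\sum_{x\in C}\|v_x\|_{\Sigma_0}^2\le27V$. Summing over all clusters and applying Lemma 1, we obtain a mixture of cost at most $16K\Phi+\frac{27}2KV+KV$. ∎

### 6.6 Hardness of Approximation (Proof of Theorem 1)

We use the following result.

**Lemma 8 ([17, Lemma 4]).** *Assuming SSEH, for every $\eta>0$ it is NP-hard to distinguish the following cases for a hypergraph $(W,E)$.*

- *Yes: $W$ splits into two halves, each of which contains at least $(\frac12-\eta)|E|$ hyperedges.*
- *No: every set of at most $|W|/2$ vertices contains at most $\eta|E|$ hyperedges.*

Let $r=\lfloor\log_2(K-1)\rfloor$, so that $K/2\le2^r\le K-1$. Below, $o(1)$ denotes terms that tend to $0$ with $\eta$, uniformly over the hypergraphs.

**A product.** Both the *items* and the *coordinates* are the $D=|E|^r$ elements of $E^r$. An item $p$ *touches* a coordinate $q$ if $p_i\cap q_i\ne\emptyset$ for all $i\in[r]$.

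In the Yes case, classify an item by the halves that contain its $r$ hyperedges. Each of the $2^r$ classes touches at most $(\frac12+\eta)^rD$ coordinates. At most $2r\eta D$ items are in no class.

In the No case, any set of more than $r\eta D$ items touches at least $(1-\eta)^rD$ coordinates. For $r=1$, such a set covers more than half of $W$, so at most $\eta|E|$ hyperedges avoid it. For $r>1$, consider the prefixes in $E^{r-1}$ that have more than $\eta|E|$ extensions in the set. They form more than an $(r-1)\eta$ fraction of $E^{r-1}$. Apply induction to these prefixes, and the case $r=1$ to their extensions.

**The point set.** Number the coordinates $1,\dots,D$. Let $M=\lceil D/\eta\rceil$ and $R=2^{M^2}$. For each item $p$ and each $s\in[M]$, create a point whose $q$-th entry is $Rs^q$ if $p$ touches $q$, and $0$ otherwise. This gives $N=DM$ points of polynomial bit length.

The points of an item are projections of points on a scaled moment curve. So any $D+1$ of them affinely span the subspace of the coordinates that the item touches.

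**Yes case.** Use one Gaussian for each class and one for the remaining items, all with mean $0$ and equal weights. Each has a diagonal covariance matrix, with entry $R^2M^{2D}$ on the coordinates touched by its items and $1$ elsewhere. The cost is at most
$$N\Big(\big((\tfrac12+\eta)^r+2r\eta\big)D\ln R+D^2\ln M+D+\ln K\Big)=\big(2^{-r}+o(1)\big)ND\ln R .$$

**No case.** Put $m=ND\ln R\le M^5$. Consider a mixture with $K'$ components and cost $L\le m$. Assign each point to a component of least loss. These losses sum to at most $L$.

A component *owns* an item if it receives at least $D+1$ of its points. It is *large* if it owns more than $r\eta D$ items. The other components together receive at most $K'(r\eta N+D^2)\le K'(r+1)\eta N$ points.

The points of a large component, with covariance $\Sigma$, span an affine space of dimension $d\ge(1-\eta)^rD$. Choose $d$ linearly independent differences $u_1,\dots,u_d$ of these points. They lie in $R\mathbb{Z}^D$, so their Gram determinant is at least $R^{2d}$. Also, $\|u_i\|_\Sigma^2\le4L\le4m$. By Lemma 2(2),
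$$\ln\det\Sigma\ge\ln\det\Big(I+\frac1m\sum_iu_iu_i^T\Big)-4D\ge2d\ln R-D\ln m-4D=(2-o(1))D\ln R .$$
Hence $L\ge(1-o(1))ND\ln R$. This bound holds trivially if $L>m$.

The ratio between the two cases tends to $2^r\ge K/2$ as $\eta\to0$. A small enough constant $\eta$ proves the theorem. ∎

### 6.7 APX-Hardness for Spherical Gaussians (Proof of Observation 1)

Awasthi et al. [3] show that, for some constant greater than $1$, it is NP-hard to approximate the optimal $K$-means cost $\mathrm{km}$ of points in $\{0,1\}^n$ within that constant. We may assume $\mathrm{km}>0$, and then $\mathrm{km}\ge1/2$. Scale such an instance by $R=N^2$, and pad it with zeros to dimension $D=R^2n$.

Projecting the means onto the convex hull of the points does not increase any loss of a spherical mixture. After this, the squared distance $\rho$ between a point and a mean is at most $D$. Every variance $s\ge1$ then satisfies $D\ln s+\rho/s\ge\rho(\ln s+1/s)\ge\rho$. This gives the lower bound in
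$$\tfrac12R^2\,\mathrm{km}\le\mathrm{OPT}^{\mathrm{sph}}_K\le\tfrac12R^2\,\mathrm{km}+N\ln K .$$
The upper bound comes from unit variances and equal weights. The two bounds differ by a factor $1+O(N^{-2})$. ∎
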